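# ADAPTIVE INFERENCE ON LARGE-SCALE PARTIALLY FUNCTIONAL LINEAR MODEL WITH ARBITRARY WITHIN-CURVE COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct bootstrap confidence regions for any subset of the slope functions and scalar coefficients in a partially functional linear model with exponentially many predictors and heterogeneous errors. The covariance of each curve may be unrelated to the working basis, and no decorrelation matrix is assumed sparse. Any positive degree of regularity suffices, whether it comes from the slopes or from the curves. The method estimates the bias of a debiased estimator by the same debiasing rule, recursively. It uses neither the sparsity nor the regularity of the model. We obtain an explicit condition, with its exact logarithmic factors, that is necessary and sufficient for root-$n$ estimation of a coefficient. Simultaneous regions are asymptotically exact when this condition holds with a square-root logarithmic margin. With a polynomial margin, polynomially many convex programs suffice.

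*Key words and phrases:* Adaptation, high dimensions, minimax lower bound, multiplier bootstrap, recursive debiasing.

## 1. Introduction

A functional linear model relates a scalar response to the inner product of a random curve with an unknown slope function. For one curve, both estimation (Hall and Horowitz (2007)) and testing (Hilgert, Mas and Verzelen (2013)) are well understood. Kong et al. (2016) add many scalar covariates, and Xue and Yao (2021) test hypotheses on many curves. Xue and Yao (2024) combine these features in the model

$$
Y_i=\sum_{j=1}^{p_n}\langle X_{ij},\beta_j\rangle+\sum_{l=1}^{d_n}Z_{il}\gamma_l+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(T)$ and the errors may have different distributions. At most $q_n\ge1$ slopes and $r_n\ge1$ scalar coefficients are nonzero. We write $L=\log\{n(p_n+d_n)\}$.

The main result of Xue and Yao (2024), their Theorem 2, validates a multiplier bootstrap region for an arbitrary subset of these parameters. It has three substantial restrictions.

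First, the standardized scores of the curves in a fixed orthonormal basis $\{b_k\}$ must have a well-conditioned covariance matrix. This fails for Brownian motion in the Fourier basis, where any two sine scores have correlation $2/3$. Second, the slopes must have Sobolev smoothness $\delta>9/7$. With the $\ell_1$-radius recommended there, the conditions also force
$$q_n=o\big(n^{(7\delta-9)/\{18(1+2\delta)\}}\big).$$
Third, the matrix $w$ that regresses the tested variables on the others must be sparse, and $L^9=o(n)$.

Related work does not lift these restrictions together. Xue and Zhang (2026) carry the pseudo score construction to generalized responses. Jin and Jiang (2024) test linear hypotheses with well-conditioned spline scores and logarithmically many active curves. Mostafaiy (2026) gives intervals for linear functionals when the number of curves is fixed.

In high-dimensional regression, the debiasing method of Zhang and Zhang (2014) has been extended to dense precision matrices (Javanmard and Montanari (2014)), heteroscedastic simultaneous inference (Dezeure, Bühlmann and Zhang (2017)), and additive models (Gregory, Mammen and Wahl (2021)). The group version of Mitra and Zhang (2016) requires $o(n^{1/2})$ coefficients in the active groups. Bradic et al. (2019) characterize root-$n$ estimation of one coefficient under approximate sparsity with a fixed radius. That setting corresponds here to bounded $q_n$ and $r_n$ and a suitable known basis.

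Our main contribution is a bootstrap theorem that removes or relaxes all three restrictions. Suppose that the covariance eigenvalues of an active curve beyond the $K$th sum to $O(K^{-2\kappa})$. The case $\kappa=0$ is the square integrability assumed by Xue and Yao (2024). We need only $\nu=\kappa+\delta>0$, and we define

$$
\Delta_n=q_n\Big(\frac Ln\Big)^{\nu/(1+2\nu)}+\frac{(q_n+r_n)L}{n^{1/2}}. \tag{1.2}
$$

A region for $m$ coordinates is asymptotically exact if $\Delta_n\{\log(2m)\}^{1/2}\to0$ and $\log^5(2m)=o(n)$. The procedure does not depend on $q_n$, $r_n$, $\kappa$ or $\delta$. Conversely, if $\Delta_n\to\infty$, even one coefficient cannot be estimated at the root-$n$ rate.

For example, take $\kappa=0$, $\delta=2$ and polynomially many predictors. The admissible exponent of $q_n$ then rises from $1/18$ to $2/5$, whereas the usual analysis of one-step debiasing gives $1/3$. For independent Brownian predictors, the slopes need only be bounded in $L^2(T)$, and the exponent is $1/4$.

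There are three obstacles. The first is that no known basis need reflect the covariance of a curve. We therefore enlarge the basis with a few held-out sample curves. The second is that the standard bound on one-step debiasing does not reach (1.2). We split the remaining bias into blocks, estimate each part by debiasing again, and threshold the estimates. This map turns out to be a contraction. The third is to obtain the factor $L^{\nu/(1+2\nu)}$ in the lower bound, which is a power of $n$ in exponential dimension. We use a design with latent factors for this purpose.

Our statistic differs from that of Xue and Yao (2024). Our distributional conditions concern linear forms of the curves rather than single scores, so they are not formally implied by theirs. For Gaussian designs, they follow from the eigenvalue condition of that paper when it holds at every truncation level.

Section 2 introduces the sieve and a pilot estimator. Section 3 gives the confidence region and its power, and Section 4 gives the lower bounds. Appendices A and B contain the conditions and the algorithm. Appendices C and D contain the lemmas and the proofs.

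## 2. Model Estimation Using a Held-Out Sieve

We regard a scalar covariate as a curve by setting $X_{i,p_n+l}=Z_{il}b_1$ and $\beta_{p_n+l}=\gamma_lb_1$. For $g\in L^2(T)$ and $v\in\mathbb R^n$, put
$$\|g\|_j^2=E\langle X_{1j},g\rangle^2,\qquad \|v\|_n^2=n^{-1}\|v\|_2^2 .$$

We set aside the curves $X^0_{ij}$ of $n_0=\lceil n/\log n\rceil$ subjects, and let $n$ count the remaining subjects. This changes no rate. Let $\mathcal D$ denote all the covariates, including those set aside.

Put $N_0=2\lceil L\rceil$, and let $\bar N$ be the largest of $N_0,2N_0,4N_0,\dots$ not exceeding $2n_0$. For predictor $j$, interlace the basis with the held-out curves:
$$
\psi_{j,2k-1}=b_k,\qquad \psi_{j,2k}=X^0_{kj},\qquad k\le\bar N/2 .
$$
Apply the Gram–Schmidt process in $\|\cdot\|_n$ to the vectors $(\langle X_{ij},\psi_{jk}\rangle)_{i\le n}$, $k\le\bar N$. Discard any vector that depends linearly on its predecessors. Call the resulting vectors $G_{jk}$, and collect them over all $j$ as the columns of a matrix $G$.

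With $f_j=(\langle X_{ij},\beta_j\rangle)_{i\le n}$, define
$$
\mu_{jk}=\mu_{jk}(\beta_j)=n^{-1}G_{jk}'f_j . \tag{2.1}
$$
Given $\mathcal D$, this is a known linear functional of $\beta_j$. A scalar covariate contributes the single coordinate $(n^{-1}\sum_iZ_{il}^2)^{1/2}\gamma_l$. Model (1.1) becomes
$$
Y=G\mu+R+\epsilon,\qquad R=\sum_j\Big(f_j-\sum_kG_{jk}\mu_{jk}\Big).
$$

We divide the columns of each predictor into blocks. The indices $k\le N_0$ form a block $B$ with weight $N_B=N_0$. For $N=2N_0,4N_0,\dots,\bar N$, the indices $N/2<k\le N$ form a block with weight $N_B=N$. Empty blocks are ignored. For large $n$, there are at most $e^L$ columns and at most $e^L$ blocks.

Write $a_B$ for the vector $a$ with its entries outside $B$ set to zero. Define the mutually dual norms
$$
\Omega(a)=\sum_BN_B^{1/2}\|a_B\|_2,\qquad \|a\|_*=\max_BN_B^{-1/2}\|a_B\|_2 .
$$
For a constant $A$, the pilot estimator is the group lasso (Yuan and Lin (2006)):
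$$
\tilde\mu\in\operatorname*{argmin}_a\big\{\tfrac12\|Y-Ga\|_n^2+An^{-1/2}\Omega(a)\big\}. \tag{2.2}
$$
Conditions (A1)–(A3) are stated in Appendix A.

**Theorem 1.** *Assume (A1)–(A3), and let*
$$\varphi_n^2=q_nn^{-(1+2\nu)/(2+2\nu)}+(q_n+r_n)L/n .$$
*Then $\varphi_n^2\le n^{-2/5}\Delta_n\to0$, and*
$$
\|G(\tilde\mu-\mu)\|_n+\|\tilde\mu-\mu\|_2=O_P(\varphi_n),\qquad \Omega(\tilde\mu-\mu)=O_P(n^{1/2}\varphi_n^2).
$$

Hölder's inequality bounds the standardized remainder of a one-step debiased estimator by a multiple of $\Omega(\tilde\mu-\mu)$. That argument requires $q_n=o(n^{\nu/(2+2\nu)})$. The next section raises the exponent to $\nu/(1+2\nu)$.

## 3. Inference on General Hypothesis by Recursive Debiasing

Let $\mathcal H_n\subseteq\{1,\dots,p_n\}$ and $\mathcal K_n\subseteq\{1,\dots,d_n\}$ have a nonempty union. We seek a confidence region for $(\beta_{\mathcal H_n},\gamma_{\mathcal K_n})$ and a test of
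$$
H_0:\ \beta_j=0\text{ for all }j\in\mathcal H_n,\quad\gamma_l=0\text{ for all }l\in\mathcal K_n. \tag{3.1}
$$
Fix any $1\le s_n\le\bar N$. Let $\mathcal T$ consist of the columns $(j,k)$ with $j\in\mathcal H_n$ and $k\le s_n$, together with the columns of the scalar covariates in $\mathcal K_n$. Put $m=s_n|\mathcal H_n|+|\mathcal K_n|$ and $\ell=\log(2m)$.

For a loading vector $a$, let $u(a)\in\mathbb R^n$ be the minimizer of least Euclidean norm of
$$
\max\big\{\|u\|_\infty,\ n^{1/2}\|a-n^{-1}G'u\|_*\big\}, \tag{3.2}
$$
and put $z(a)=a-n^{-1}G'u(a)$. Program (3.2) is a variant of those of Zhang and Zhang (2014) and Javanmard and Montanari (2014).

Apart from the contribution of $R$, the estimator $n^{-1}u(a)'Y$ of $a'\mu$ has bias $-\sum_Bz_B(a)'\mu$. Each term is again a linear functional of $\mu$, with a loading that depends only on $\mathcal D$. It can therefore be estimated by the same rule.

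For a ratio $\rho\ge2$, let
$$\tau_h=A\rho^{h-1}(L/n)^{1/2},\qquad h\ge1,$$
and let $D$ be the first index with $\tau_D\ge1$. Write $\operatorname{soft}(x,t)=\operatorname{sign}(x)(|x|-t)_+$. Set $\hat F_D(a)=a'\tilde\mu$ and, for $h=D-1,\dots,0$,
$$
\hat F_h(a)=n^{-1}u(a)'Y+\sum_B\operatorname{soft}\big\{\hat F_{h+1}(z_B(a)),\ \tau_{h+1}\|z_B(a)\|_2\big\}. \tag{3.3}
$$
For $t\in\mathcal T$, let $a_t$ be the $t$th coordinate vector, $u_t=u(a_t)$, and $\hat\mu_t=\hat F_0(a_t)$.

Thresholding the terms of a sparse sum is standard in sequence models (Collier, Comminges and Tsybakov (2017)). Other ways of correcting a debiasing remainder appear in Chetverikov, Sørensen and Tsyvinski (2026) and Lu (2026). In (3.3), thresholding a scalar functional of a block costs an error of order $(L/n)^{1/2}$ at the first level, whereas estimating the whole block costs $(N_B/n)^{1/2}$.

**Theorem 2.** *Under (A1)–(A3), there is a constant $C_0$ such that, with probability tending to one, $1/2\le\|u_t\|_n\le\|u_t\|_\infty\le C_0$ for all $t\in\mathcal T$. Moreover,*
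$$
\max_{t\in\mathcal T}\big|n^{1/2}(\hat\mu_t-\mu_t)-n^{-1/2}u_t'\epsilon\big|=O_P(\Delta_n).
$$

Let $\hat\epsilon=Y-G\tilde\mu$, and let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data. With $\mu_t$ viewed as a function of the parameters through (2.1), define
$$
\hat T(\beta_{\mathcal H_n},\gamma_{\mathcal K_n})=\big\{n^{1/2}(\hat\mu_t-\mu_t)\big\}_{t\in\mathcal T},\qquad
\hat T_e=\Big(n^{-1/2}\sum_{i=1}^ne_iu_{ti}\hat\epsilon_i\Big)_{t\in\mathcal T}.
$$
Let $c_B(\alpha)$ be the $(1-\alpha)$-quantile of $\|\hat T_e\|_\infty$ under the law $P_e$ of the multipliers. The confidence region is
$$
CR_{1-\alpha}=\big\{(\beta_{\mathcal H_n},\gamma_{\mathcal K_n}):\|\hat T(\beta_{\mathcal H_n},\gamma_{\mathcal K_n})\|_\infty\le c_B(\alpha)\big\}.
$$
The following is our main result.

**Theorem 3.** *Assume (A1)–(A3), $\Delta_n\ell^{1/2}\to0$, and $\ell^5/n\to0$. Then, at the true parameter,*
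$$
\sup_{x\ge0}\big|P\{\|\hat T(\beta_{\mathcal H_n},\gamma_{\mathcal K_n})\|_\infty\le x\mid\mathcal D\}-P_e(\|\hat T_e\|_\infty\le x)\big|\to0
$$
*in probability, and*
$$
\sup_{0<\alpha<1}\big|P\{(\beta_{\mathcal H_n},\gamma_{\mathcal K_n})\in CR_{1-\alpha}\}-(1-\alpha)\big|\to0 .
$$

For $\rho=2$, the growth restrictions in (A3) follow from $\Delta_n\to0$. The number $s_n$ only selects how many coordinates are reported, so it need not balance a truncation bias against a variance. The results hold along every sequence of models with fixed constants in the conditions, and hence uniformly over such models.

We reject (3.1) when $\|\hat T(0,0)\|_\infty>c_B(\alpha)$. The power can be described without reference to a basis.

**Theorem 4.** *Assume the conditions of Theorem 3, with $s_n=\bar N$ and fixed $\alpha$. The power tends to one if*
$$
\max_{j\in\mathcal H_n}\frac{\|\beta_j\|_j^2}{(\ell/n)^{(1+2\nu)/(2+2\nu)}}+\max_{l\in\mathcal K_n}\frac{\gamma_l^2EZ_{1l}^2}{\ell/n}\to\infty .
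$$

## 4. Sharpness of the Sparsity Condition

Let $\mathcal M_n$ consist of the models satisfying (A1)–(A2) that have jointly Gaussian covariates, $EZ_{11}^2\ge1$, and i.i.d. normal errors independent of the covariates. The constants in the conditions are fixed, with $\sigma$ and $C$ sufficiently large and $c_0$ sufficiently small.

Let $\mathcal M_n^0\subset\mathcal M_n$ impose, in addition, the eigenvalue condition of Xue and Yao (2024). That is, at every truncation level, the covariance matrix of the standardized basis scores and the scalar covariates has spectrum in $[1/9,9]$.

**Theorem 5.** *Suppose that $L=O(n^{1/2})$, $\min(p_n,d_n)\ge n^2$, and $\log\min(p_n,d_n)\asymp L$. Let $\hat\gamma_1$ be any estimator, and let $K>0$ be fixed.*

1) *If $\Delta_n\to\infty$, then $\inf_{\mathcal M_n}P(n^{1/2}|\hat\gamma_1-\gamma_1|\le K)\to0$.*

2) *If $q_nn^{-\nu/(1+2\nu)}+(q_n+r_n)Ln^{-1/2}\to\infty$, the same holds for $\mathcal M_n^0$.*

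Theorem 5 also applies along subsequences. Together with Theorem 2, it shows that $\gamma_1$ is uniformly root-$n$ estimable over $\mathcal M_n$ **if and only if $\Delta_n=O(1)$**. The lower bound permits knowledge of $(q_n,r_n,\kappa,\delta)$, so adaptation costs no logarithmic factor.

Part 2 shows that the exponent of $n$ remains optimal for well-conditioned scores. We do not determine whether the factor $L^{\nu/(1+2\nu)}$ is necessary on that smaller class, nor whether $\ell^{1/2}$ is necessary in Theorem 3. Neither class imposes sparsity on $w$.

## Appendix

### A. Conditions on the Model

**Condition A1.** There are constants $\sigma>0$ and $c_0\in(0,1]$ such that the following hold.

(A1.1) The covariates are centered and i.i.d. across subjects. For each $j\le p_n+d_n$, we have $\|b_1\|_j>0$, and each $\langle X_{1j},g\rangle$ is sub-Gaussian with variance proxy $\sigma^2\|g\|_j^2$.

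(A1.2) For all $g_1,\dots,g_{p_n+d_n}\in L^2(T)$,
$$
P\Big\{\Big|\sum_j\langle X_{1j},g_j\rangle\Big|\ge c_0\Big(\sum_j\|g_j\|_j^2\Big)^{1/2}\Big\}\ge c_0 .
$$

(A1.3) Given $\mathcal D$, the errors are independent, centered, and sub-Gaussian with proxy $\sigma^2$. Put $\sigma_i^2=E(\epsilon_i^2\mid\mathcal D)$. Either $\min_i\sigma_i^2\ge c_0$, or the errors are independent of $\mathcal D$ and $n^{-1}\sum_i\sigma_i^2\ge c_0$.

For Gaussian covariates, (A1.2) says that the variance of a sum over predictors is at least a constant times the sum of the variances. It places no restriction on the covariance within a curve.

**Condition A2.** At most $q_n$ slopes and $r_n$ scalar coefficients are nonzero. There are constants $\kappa,\delta\ge0$ and $C$, with $\nu=\kappa+\delta>0$, such that the following hold for each $j\le p_n$ with $\beta_j\ne0$.

(A2.1) The decreasingly ordered covariance eigenvalues of $X_{1j}$ satisfy $\sum_{k>K}\lambda_{jk}\le C(K+1)^{-2\kappa}$ for all integers $K\ge0$.

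(A2.2) $\sum_kk^{2\delta}\langle\beta_j,b_k\rangle^2\le C$.

**Condition A3.** $L=O(n^{1/2})$ and $\rho\Delta_n=o(L^{1/2})$, where $\rho\ge2$ may depend on $n$. The constant $A\ge1$ is sufficiently large in terms of $\sigma$ and $c_0$.

### B. Algorithm

**Algorithm 1**

(i) Construct $G$, and compute $\tilde\mu$ from (2.2).

(ii) Set $\mathcal A_0=\{a_t:t\in\mathcal T\}$. For $h=0,\dots,D-1$, solve (3.2) for each $a\in\mathcal A_h$, and set $\mathcal A_{h+1}=\{z_B(a):a\in\mathcal A_h,\ B\text{ a block}\}$.

(iii) Evaluate $\hat F_h$ on $\mathcal A_h$ for $h=D,\dots,0$.

(iv) Compute $c_B(\alpha)$ from the multipliers.

We have $|\mathcal A_h|\le e^{(h+1)L}$ and $D\le2+\log n/(2\log\rho)$. Thus (3.2) is solved at most $2\{n(p_n+d_n)\}^D$ times. This number is quasi-polynomial for $\rho=2$. If $\Delta_n=O(n^{-c})$ for some $c>0$, then $\rho=n^c$ satisfies (A3) and gives $D\le2+1/(2c)$, so the number is polynomial. The degree can be large, and we make no claim about numerical performance.

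### C. Auxiliary Lemmas

Below, $c$ and $C$ denote positive constants that may change between lines, and $\zeta_i$ are independent random signs. The first lemma is a form of the small-ball method of Mendelson (2015).

**Lemma 1.** *Let $W_1,\dots,W_N$ be i.i.d. in a separable Hilbert space. Let $\mathcal F$ be a class of continuous linear forms with $P\{|f(W_1)|\ge c_0\}\ge c_0$ for all $f\in\mathcal F$. Suppose that*
$$E\sup_{f\in\mathcal F}\Big|N^{-1}\sum_i\zeta_if(W_i)\Big|\le c_0^2/16 .$$
*Then $\inf_{f\in\mathcal F}N^{-1}\sum_i|f(W_i)|\ge c_0^2/2$ with probability at least $1-\exp(-c_0^4N/8)$.*

*Proof.* Let $\phi(x)=\min(|x|,1)$, so that $E\phi(f)\ge c_0^2$. By symmetrization and contraction, $\sup_f\{E\phi(f)-N^{-1}\sum_i\phi(f(W_i))\}$ has mean at most $c_0^2/4$. By the bounded differences inequality, it exceeds its mean by $c_0^2/4$ with probability at most $\exp(-c_0^4N/8)$. ∎

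Let $E_j(N)$ be the $\|\cdot\|_n$-distance from $f_j$ to the span of $\{G_{jk}:k\le N\}$. Define
$$
\Delta(\mu)=\sum_BN_B^{1/2}\min\{\|\mu_B\|_2,(L/n)^{1/2}\}.
$$
The first step of the next proof is a random-section bound for ellipsoids, of the kind studied by Hinrichs et al. (2021).

**Lemma 2.** *Assume (A1)–(A3).*

1) *For each active $j\le p_n$ and each even $N\le\bar N$, with probability at least $1-e^{-cN}$,*
$$E\{E_j(N)\mid X^0\}\le CN^{-1/2-\nu}.$$

2) *$\Delta(\mu)=O_P(\Delta_n)$ and $n^{1/2}\|R\|_n=o_P(\Delta_n)$.*

3) *There is a set $\mathcal S$ of blocks with $\sum_{B\in\mathcal S}N_B\le Cn\varphi_n^2$ and $\Omega(\mu_{\mathcal S^c})=O_P(n^{1/2}\varphi_n^2)$.*

*Proof.* Put $N'=N/2$, $c'=(c_0^2/32)^2$, and $K=\lfloor c'N'\rfloor$. Let $v=C(K+1)^{-2\kappa}$ be the bound in (A2.1), and consider
$$\mathcal V=\{g:\|g\|_j=1,\ v\|g\|_{L^2}^2\le c'N'\}.$$
Split $g$ along the first $K$ eigenfunctions and their orthogonal complement. The Cauchy–Schwarz inequality gives
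$$
E\sup_{g\in\mathcal V}\Big|\frac1{N'}\sum_{i\le N'}\zeta_i\langle X^0_{ij},g\rangle\Big|
\le\Big(\frac K{N'}\Big)^{1/2}+\Big(\frac v{N'}\Big)^{1/2}\sup_{g\in\mathcal V}\|g\|_{L^2}\le\frac{c_0^2}{16}.
$$
By Lemma 1, with probability at least $1-e^{-cN}$, no element of $\mathcal V$ is orthogonal to all of $X^0_{1j},\dots,X^0_{N'j}$. On this event, every $g$ orthogonal to these curves satisfies
$$
\|g\|_j^2\le CN^{-1-2\kappa}\|g\|_{L^2}^2. \tag{C.1}
$$

Take $\beta_j-\sum_{k\le N'}\langle\beta_j,b_k\rangle b_k$, and subtract its $L^2$-projection onto the span of these curves. Call the result $g$. Then $\|g\|_{L^2}\le CN^{-\delta}$, and $\beta_j-g$ lies in the span of $\psi_{j1},\dots,\psi_{jN}$. Hence $E\{E_j(N)\mid X^0\}\le\|g\|_j$, and (C.1) proves part 1.

For a large constant $C_1$, a union bound shows that part 1 holds for all active $j\le p_n$ and all even $N\in[C_1L,\bar N]$, with probability tending to one. A block of predictor $j$ other than its first satisfies $\|\mu_B\|_2\le E_j(N_B/2)$. Blocks with $N_B<2C_1L$ contribute at most $C(q_n+r_n)Ln^{-1/2}$ to $\Delta(\mu)$. The conditional mean of the remaining contribution is at most
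$$
Cq_n\sum_{N=N_0,2N_0,\dots}\min\{(NL/n)^{1/2},N^{-\nu}\}\le Cq_n(L/n)^{\nu/(1+2\nu)} .
$$
The last step sums two geometric series that meet at $N=(n/L)^{1/(1+2\nu)}$. Also,
$$
n^{1/2}E(\|R\|_n\mid X^0)\le Cq_nn^{1/2}\bar N^{-1/2-\nu}\le Cq_nn^{-\nu}(\log n)^{1/2+\nu}=o(\Delta_n).
$$
Markov's inequality gives part 2.

For part 3, let $\mathcal S$ contain the blocks of active predictors with $N_B\le\max\{2C_1L,n^{1/(2+2\nu)}\}$. Their weights sum to at most $Cn\varphi_n^2$. The conditional mean of $\Omega(\mu_{\mathcal S^c})$ is at most $Cq_nn^{-\nu/(2+2\nu)}\le Cn^{1/2}\varphi_n^2$. ∎

The duality step in the next lemma parallels the quotient property in compressed sensing (Wojtaszczyk (2010)).

**Lemma 3.** *Assume (A1) and $L=O(n^{1/2})$. There is $C_0=C_0(\sigma,c_0)$ such that, with probability tending to one, $\|G'\epsilon\|_*\le C_0n^{1/2}$ and, for all $a$,*
$$
\|a\|_2\le C_0\{n^{-1}\|Ga\|_1+n^{-1/2}\Omega(a)\}, \tag{C.2}
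$$
$$
\|u(a)\|_\infty\le C_0\|a\|_2,\qquad\|z(a)\|_*\le C_0n^{-1/2}\|a\|_2 . \tag{C.3}
$$

*Proof.* Suppose that every unit linear form of each block $y_B$ of a random vector $y$ is sub-Gaussian with proxy $\sigma^2$. The unit sphere of block $B$ has a $1/2$-net with at most $5^{N_B}$ points. Since $N_B\ge L$ and there are at most $e^L$ blocks,
$$
P(\|y\|_*>2\sigma x)\le e^{-x^2L/4},\qquad x\ge4. \tag{C.4}
$$
The columns in a block of $G$ are orthonormal in $\|\cdot\|_n$. Thus (C.4) applies to $n^{-1/2}G'\epsilon$ given $\mathcal D$, which proves the first claim.

Now condition on $X^0$. For each $j$, apply the Gram–Schmidt process in $L^2(P)$ to the variables $\langle X_{ij},\psi_{jk}\rangle$. This gives isotropic sub-Gaussian vectors $\xi_{ij}$ of dimension at most $\bar N=o(n)$. Let $\Xi_j$ have rows $\xi_{ij}'$, and let $\Xi=(\Xi_1,\Xi_2,\dots)$.

By (C.4), $E\|n^{-1/2}\Xi'\zeta\|_*\le C$. By (A1.2), Lemma 1 therefore applies to the linear forms indexed by $\{a:\|a\|_2=1,\ \Omega(a)\le cn^{1/2}\}$, for small $c$. For other unit vectors, $n^{-1/2}\Omega(a)>c$. Hence (C.2) holds with $\Xi$ in place of $G$, with probability tending to one.

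An $n\times k$ matrix with independent isotropic sub-Gaussian rows has its singular values within $C(k^{1/2}+x)$ of $n^{1/2}$, with probability at least $1-2e^{-x^2}$ (Vershynin (2018, Theorem 4.6.1))). Thus all $n^{-1/2}\Xi_j$ have singular values in $[1/2,2]$, with probability at least $1-2e^{L-cn}$.

On this event, the two Gram–Schmidt processes discard the same indices, and $G=\Xi U$. Here $U$ is block diagonal over predictors, upper triangular within each predictor, and has singular values in $[1/2,2]$. The vector $Ua_B$ is supported on blocks of one predictor whose weights sum to at most $2N_B$. Therefore $\Omega(Ua)\le3\Omega(a)$ and $\|a\|_2\le2\|Ua\|_2$. Applying the inequality for $\Xi$ to $Ua$ proves (C.2).

Finally, the right side of (C.2) is the support function of the compact convex set
$$\{n^{-1}G'u+z:\ \|u\|_\infty\le C_0,\ \|z\|_*\le C_0n^{-1/2}\}.$$
This set therefore contains the Euclidean unit ball. The minimum in (3.2) is then at most $C_0\|a\|_2$, which is (C.3). ∎

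**Lemma 4.** *Let $y_j\sim N(0,v_j\Gamma_0)$ be independent vectors in $\mathbb R^n$, with $v_j\le h^2$ and $\|\Gamma_0\|_{\rm op}\le10$. Let $\omega$ be an independent random vector with $\|\omega\|_2^2\le2k$, and let $\tilde\omega$ be an independent copy. Let $P_y$ be the mixture over $\omega$ of $N(\sum_j\omega_jy_j,I)$. If $nk^2h^4\to0$, then*
$$
1+E\chi^2\{P_y,N(0,I)\}\le\{1+o(1)\}E\exp\Big\{\operatorname{tr}(\Gamma_0)\sum_jv_j\omega_j\tilde\omega_j\Big\}.
$$

*Proof.* The left side equals $E\exp\{(\sum_j\omega_jy_j)'(\sum_j\tilde\omega_jy_j)\}$. For centered jointly normal $U,V$ with small variances,
$$Ee^{UV}=\{(1-EUV)^2-EU^2EV^2\}^{-1/2}.$$
Condition on $\omega,\tilde\omega$ and diagonalize $\Gamma_0$. All second moments are $O(kh^2)$. An eigenvalue $\lambda$ thus contributes the factor $\exp\{\lambda\sum_jv_j\omega_j\tilde\omega_j+O(k^2h^4)\}$. Multiplying the $n$ factors proves the claim. ∎

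### D. Proofs of the Theorems

**Proof of Theorem 1.** Since $(1+2\nu)(1+\nu)\ge5\nu$,
$$
\frac{1+2\nu}{2+2\nu}-\frac\nu{1+2\nu}=\frac12-\frac\nu{2(1+2\nu)(1+\nu)}\ge\frac25 .
$$
Hence $\varphi_n^2\le n^{-2/5}\Delta_n$. This tends to zero because (A3) gives $\Delta_n=o(n^{1/4})$.

Put $v=\tilde\mu-\mu$ and $\lambda=An^{-1/2}$. Orthonormality within blocks and Lemma 2 give
$$n^{-1}\|G'R\|_*\le L^{-1/2}\|R\|_n=o_P(n^{-1/2}).$$
By Lemma 3, $n^{-1}\|G'(\epsilon+R)\|_*\le\lambda/2$ with probability tending to one. The optimality condition for (2.2) then gives
$$\|Gv\|_n^2\le\tfrac\lambda2\Omega(v)+\lambda\{\Omega(\mu)-\Omega(\tilde\mu)\}.$$
By the triangle inequality,
$$
\|Gv\|_n^2+\tfrac\lambda2\Omega(v)\le2\lambda\Omega(v_{\mathcal S})+2\lambda\Omega(\mu_{\mathcal S^c}).
$$
The last term is $O_P(\varphi_n^2)$ by Lemma 2. By the same lemma and (C.2),
$$
2\lambda\Omega(v_{\mathcal S})\le C\varphi_n\|v\|_2\le C\varphi_n\{\|Gv\|_n+n^{-1/2}\Omega(v)\}.
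$$
Since $\varphi_n\to0$, the term in $\Omega(v)$ can be absorbed on the left. We obtain $\|Gv\|_n^2+n^{-1/2}\Omega(v)=O_P(\varphi_n^2)$, and (C.2) bounds $\|v\|_2$. ∎

**Proof of Theorem 2.** The upper bound on $u_t$ is (C.3). Writing $G_t$ for column $t$, we also have
$$|1-n^{-1}G_t'u_t|\le C_0(\bar N/n)^{1/2}\to0 .$$
Since $\|G_t\|_n=1$, this gives the lower bound.

The sets $\mathcal A_h$ of Algorithm 1 depend only on $\mathcal D$, and $|\mathcal A_h|\le e^{(h+1)L}$. On the event (C.3), the sub-Gaussian tail bound gives
$$
n^{-1}|u(a)'\epsilon|\le2\sigma C_0\|a\|_2\{(h+1)L/n\}^{1/2},\qquad a\in\mathcal A_h,\ h<D, \tag{D.1}
$$
except with conditional probability at most $2\sum_{h\ge0}e^{-(h+1)L}\to0$. By Theorem 1, Lemma 2 and (A3), we may also assume that
$$
\|\tilde\mu-\mu\|_2\le1,\qquad\|R\|_n\le(L/n)^{1/2},\qquad4C_0\rho\Delta(\mu)\le L^{1/2}. \tag{D.2}
$$

We prove by downward induction that
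$$
|\hat F_h(a)-a'\mu|\le\tau_h\|a\|_2,\qquad a\in\mathcal A_h,\ 1\le h\le D. \tag{D.3}
$$
For $h=D$, this follows from (D.2) and $\tau_D\ge1$.

Suppose that (D.3) holds at level $h+1$, where $h\ge0$. If $|x-y|\le t$, then $|\operatorname{soft}(x,t)-y|\le\min(|y|,2t)$. Moreover,
$$n^{-1}u(a)'Y=a'\mu-\sum_Bz_B(a)'\mu+n^{-1}u(a)'(\epsilon+R).$$
Using (3.3) and (C.3), we obtain, for $a\in\mathcal A_h$,
$$
\begin{aligned}
\big|\hat F_h(a)-a'\mu-n^{-1}u(a)'(\epsilon+R)\big|
&\le\sum_B\|z_B(a)\|_2\min(\|\mu_B\|_2,2\tau_{h+1})\\
&\le2C_0A\rho^hn^{-1/2}\Delta(\mu)\|a\|_2 .
\end{aligned}\tag{D.4}
$$
For $h\ge1$, the last expression is at most $\tau_h\|a\|_2/2$ by (D.2). Since $(h+1)^{1/2}\le2\rho^{h-1}$, (D.1) and (D.2) also give
$$
n^{-1}|u(a)'(\epsilon+R)|\le(4\sigma+1)C_0A^{-1}\tau_h\|a\|_2\le\tau_h\|a\|_2/2
$$
when $A\ge2(4\sigma+1)C_0$. This proves (D.3).

Finally, apply (D.4) with $h=0$ and $a=a_t$. The maximum in the theorem is at most
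$$2C_0A\Delta(\mu)+C_0n^{1/2}\|R\|_n=O_P(\Delta_n).\qquad∎$$

**Proof of Theorem 3.** Let $S=(n^{-1/2}u_t'\epsilon)_{t\in\mathcal T}$. Its conditional covariance matrix $V$ has entries $V_{tt'}=n^{-1}\sum_iu_{ti}u_{t'i}\sigma_i^2$.

We first show that $\min_tV_{tt}\ge c$ with probability tending to one. Under the first alternative in (A1.3), this follows from Theorem 2.

Under the second alternative, the $\sigma_i^2$ are deterministic. The construction of $u_t$ commutes with permutations of the $n$ subjects. Hence $u_t$ has the same law as $(u_{t,\pi(i)})_{i\le n}$, where $\pi$ is an independent uniform permutation. Fix $u_t$ satisfying the bounds in Theorem 2. The function $n^{-1}\sum_iu_{t,\pi(i)}^2\sigma_i^2$ has mean at least $c_0/4$, and a transposition changes it by at most $C/n$. Such a function deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2}$ (Maurey (1979)). A union bound over $t$ proves the claim.

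Condition on a design satisfying these bounds. Let $\mathcal G\sim N(0,V)$, and let $\Psi$ be the distribution function of $\|\mathcal G\|_\infty$. We use three known facts, each valid when the diagonal of $V$ is bounded away from zero.

(a) For independent centered summands with uniformly sub-Gaussian coordinates, the Kolmogorov distance between $\|S\|_\infty$ and $\|\mathcal G\|_\infty$ is at most $C\{\log^5(2mn)/n\}^{1/4}$ (Chernozhukov et al. (2022, Theorem 2.1))).

(b) Replacing $V$ by a covariance matrix at entrywise distance $x$ changes $\Psi$ uniformly by at most $C(x\ell^2)^{1/2}$ (Chernozhukov et al. (2022, Proposition 2.1))).

(c) The function $\Psi$ is Lipschitz with constant $C\ell^{1/2}$. This is Nazarov's inequality (Chernozhukov, Chetverikov and Kato (2017, Lemma A.1))).

Theorem 2 gives $\|\hat T-S\|_\infty=o_P(\ell^{-1/2})$. By (a) and (c),
$$
\sup_x|P(\|\hat T\|_\infty\le x\mid\mathcal D)-\Psi(x)|=o_P(1). \tag{D.5}
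$$

Define $S_e$ as $\hat T_e$ with $\epsilon$ in place of $\hat\epsilon$. By Bernstein's inequality, its $P_e$-covariance matrix is within $O_P\{(\ell/n)^{1/2}\}$ of $V$ entrywise. Thus (b) gives a vanishing error. The Gaussian maximal inequality gives
$$
\ell^{1/2}E_e\|\hat T_e-S_e\|_\infty\le C\ell\|\hat\epsilon-\epsilon\|_n=O_P(\ell\varphi_n+\ell n^{-1/2}\Delta_n)=o_P(1).
$$
Here we used $\ell^2\varphi_n^2\le\ell^2n^{-2/5}\Delta_n=o(\ell^{3/2}n^{-2/5})=o(1)$. By (c),
$$
\sup_x|P_e(\|\hat T_e\|_\infty\le x)-\Psi(x)|=o_P(1). \tag{D.6}
$$

Equations (D.5) and (D.6) prove the first assertion. The function $\Psi$ is continuous and depends only on $\mathcal D$. Hence (D.5) shows that $\Psi(\|\hat T\|_\infty)$ is asymptotically uniform on $[0,1]$, while (D.6) gives $\sup_\alpha|\Psi\{c_B(\alpha)\}-(1-\alpha)|=o_P(1)$. The second assertion follows. ∎

**Proof of Theorem 4.** By (D.5) and (D.6), both $c_B(\alpha)$ and the norm of $\hat T$ at the true parameter are $O_P(\ell^{1/2})$. It suffices to show that $n\max_{t\in\mathcal T}\mu_t^2/\ell\to\infty$ in probability.

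Passing to subsequences, assume that one of the two maxima in the theorem diverges, and let $j$ index a maximizing predictor. By (A1.1), $\|f_j\|_n^2\ge\|\beta_j\|_j^2/2$ with probability tending to one. For a scalar covariate, $\mu_{j1}^2=\|f_j\|_n^2$, and the claim follows.

For a curve, take an even $N\asymp(n/\ell)^{1/(2+2\nu)}$. Part 1 of Lemma 2 gives
$$
\|f_j\|_n^2\le N\max_k\mu_{jk}^2+O_P(N^{-1-2\nu}).
$$
Since $N^{-1-2\nu}\asymp N\ell/n\asymp(\ell/n)^{(1+2\nu)/(2+2\nu)}$, the claim follows again. ∎

**Proof of Theorem 5.** The notation introduced in this proof is local.

*Reduction.* Fix an integer $J$ and $\varepsilon>0$, and put $\bar t=3KJ$. We construct one law $Q$ and, for each $t\in\{3K,6K,\dots,\bar t\}$, a prior with the following properties:

- it has $\gamma_1=\theta=tn^{-1/2}$;
- it gives mass $1-o(1)$ to the relevant class;
- its mixture law is within $\varepsilon+o(1)$ of $Q$ in total variation.

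The $J$ events $\{|n^{1/2}\hat\gamma_1-t|\le K\}$ are disjoint, so one has $Q$-probability at most $1/J$. The infimum in the theorem is then at most $1/J+\varepsilon+o(1)$, which suffices.

By passing to subsequences, we need only treat the three cases below. Cases 1 and 3 prove part 1. Cases 1 and 2 prove part 2.

*Embedding.* Each construction specifies a Gaussian variable $x$ and Gaussian vectors $W_1,\dots,W_M\in\mathbb R^N$ for each subject. We take $x$ as the first scalar covariate, and $N^{-1/2-\kappa}W_j$ as the first $N$ basis scores of curve $j$. Every other $k$th score is an independent $N(0,2^{-k})$ variable, and every other scalar covariate is an independent $N(0,1)$ variable.

Suppose that the joint covariance of $(x,W_1,\dots,W_M)$ is at least $I/9$, and that each diagonal block is at most $10I$. Then (A1.1), (A1.2) and (A2.1) hold. A coefficient vector $g_j$ on $W_j$ gives a slope satisfying (A2.2) whenever
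$$
\|g_j\|_2\le N^{-1/2-\nu}. \tag{D.7}
$$

In Cases 1 and 3, we take $M=\min(p_n,d_n)-1$. There is $c_1>0$ such that $M/k^2\ge e^{c_1L}$ for all $k\le n^{1/2}$ and large $n$. For independent uniform $k$-subsets $S,\tilde S$ of $\{1,\dots,M\}$, comparison with sampling with replacement gives
$$
Ee^{\lambda|S\cap\tilde S|}\le\exp(k^2e^\lambda/M)=1+o(1),\qquad0\le\lambda\le c_1L/2. \tag{D.8}
$$

*Case 1: $(q_n+r_n)Ln^{-1/2}\to\infty$.* This construction follows Ren et al. (2015) and Cai and Guo (2017). Take $N=1$. If $r_n>q_n$, use the $W_j$ as scalar covariates instead of scores.

Let $k=\lceil8\bar tn^{1/2}/(c_1L)\rceil=o(q_n+r_n)$. Let $\pi=h1_S$, where $S$ is a uniform $k$-subset and $kh^2=\theta/(1+\theta)$. Take $(x,Y,W)$ centered Gaussian with identity covariance, except that
$$\operatorname{cov}(W,x)=\pi,\qquad\operatorname{cov}(W,Y)=-\pi .$$
The regression of $Y$ has coefficient $\theta$ on $x$ and $-(1+\theta)\pi$ on $W$. Its error variance and all design eigenvalues tend to one. The model thus lies in $\mathcal M_n^0$ for large $n$.

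Let $Q$ correspond to $\pi=0$. A Gaussian integral shows that the likelihood ratios for $\pi$ and $\tilde\pi$ have $L^2(Q)$ inner product
$$(1-2\pi'\tilde\pi)^{-n}\le\exp(4nh^2|S\cap\tilde S|).$$
Since $4nh^2\le c_1L/2$, (D.8) shows that the $\chi^2$-divergence of the mixture from $Q$ tends to zero.

*A step common to Cases 2 and 3.* From now on, $x$ and $W_j$ denote arrays of $n$ observations. Let $n'\ge K_1n$, where $K_1$ is a large integer. Let $\Phi$ be an $n\times n'$ standard Gaussian matrix. Independently, draw a parameter $a\sim N(0,I/n')$ and a vector $u\sim N(0,I_n)$, and set
$$x=\Phi a+u .$$
In both cases, $(\Phi,W)$ is independent of $(a,u)$.

With independent $\epsilon\sim N(0,I_n)$, let $Q$ be the law of the data when $Y=\epsilon$. Let $Q_\theta$ be the law when $Y=\theta(u-\Phi a)+\epsilon$.

Put $\Gamma=\Phi\Phi'/n'$. Given $(\Phi,x,W)$, the vector $u-\Phi a$ is Gaussian with mean $(I-\Gamma)(I+\Gamma)^{-1}x$ and covariance at most $I+\Gamma$. Since $E\|I-\Gamma\|_F^2=n(n+1)/n'$,
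$$
KL(Q_\theta,Q)\le\tfrac12\theta^2E\|I-\Gamma\|_F^2+\tfrac14\theta^4E\|I+\Gamma\|_F^2\le\bar t^2/K_1+o(1).
$$
By Pinsker's inequality, we can choose $K_1$ so that $Q_\theta$ is within $\varepsilon/2+o(1)$ of $Q$. It remains to approximate $Q_\theta$ by a mixture of sparse models.

*Case 2: $q_nn^{-\nu/(1+2\nu)}\to\infty$.* For a small constant $c_2\in(0,1]$, put
$$h^2=c_2/n,\qquad N=\lfloor h^{-2/(1+2\nu)}\rfloor,\qquad M=\lceil K_1n/N\rceil,\qquad n'=MN .$$
Partition $\Phi=(W_1,\dots,W_M)$ and $a=(a_1',\dots,a_M')'$. With probability tending to one, $\|a_j\|_2^2\le4/M$ for all $j$. Condition on such an $a$. Then $\|a\|_2\le2$, so the design covariance has spectrum in $[1/9,9]$.

Set $\varpi=4\theta/(hM^{1/2})\to0$ and $k=2M\varpi\asymp n^{\nu/(1+2\nu)}=o(q_n)$. Draw independent Bernoulli$(\varpi)$ variables $I_j$, and condition on $\sum_jI_j\le k$. This event has probability tending to one. Take
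$$g_j=-2\theta I_ja_j/\varpi .$$
Then $\|g_j\|_2\le h$, so (D.7) holds and the model lies in $\mathcal M_n^0$. Its regression vector is
$$
\theta x+\sum_jW_jg_j=\theta(u-\Phi a)+\sum_j(\varpi-I_j)y_j,\qquad y_j=2\theta W_ja_j/\varpi .
$$

Given $a$, the $y_j$ are independent $N(0,v_jI)$ vectors with $v_j\le h^2$. Also, $\sum_j(\varpi-I_j)^2\le2k$ and $nk^2h^4\to0$. Compare the conditional laws of $Y$ given $(a,u,\Phi)$ under the mixture and under $Q_\theta$. The shift $\theta(u-\Phi a)$ is common to both, so Lemma 4 applies.

Removing the conditioning on $\sum_jI_j$ costs a factor $1+o(1)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$
1+E\chi^2\le\{1+o(1)\}(1+c_2^2\varpi^2)^M\le\{1+o(1)\}\exp(16c_2\bar t^2).
$$
For small $c_2$, the mixture is within $\varepsilon/2+o(1)$ of $Q_\theta$.

*Case 3: $\Delta_n\to\infty$ and $(q_n+r_n)Ln^{-1/2}=O(1)$.* Put
$$n'=K_1n,\qquad h^2=c_1L/(20n),\qquad N=\lfloor h^{-2/(1+2\nu)}\rfloor .$$
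Here $\Delta_n\asymp q_n(NL/n)^{1/2}$, so $N/L\to\infty$. Set
$$W_j=\Phi A_j+\Lambda_j .$$
The parameter $A_j$ is an $n'\times N$ matrix with independent $N(0,1/n')$ entries, and $\Lambda_j$ is an independent $n\times N$ standard Gaussian matrix. Given the parameters, the rows of the design are i.i.d. Gaussian with covariance at least $I$.

Write $\pi_j=A_j'a$. Since $\log M=o(N)$ and $N\le n$, with probability tending to one,
$$
\tfrac12\le\|a\|_2^2\le2,\qquad\min_j\|\pi_j\|_2^2\ge\frac N{4n'},\qquad\|\Gamma\|_{\rm op}\le9. \tag{D.9}
$$
Likewise, $\max_j\|A_j\|_{\rm op}\le3$ with probability tending to one, which bounds the diagonal blocks of the covariance by $10I$. Let
$$
k=\big\lceil8\theta(n'/N)^{1/2}/h\big\rceil\asymp(n/L)^{\nu/(1+2\nu)}=o(q_n),\qquad
g_j=-\frac{2\theta\|a\|_2^2}{k\|\pi_j\|_2^2}\,\pi_j .
$$
Use the coefficient $g_j$ for $j$ in a uniform $k$-subset $S$, and zero elsewhere. On (D.9), $\|g_j\|_2\le h$. Hence the prior gives mass $1-o(1)$ to $\mathcal M_n$.

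Let $\Pi$ be the projection orthogonal to $a$. Since $A_j=a\pi_j'/\|a\|_2^2+\Pi A_j$,
$$
\theta x+\sum_{j\in S}W_jg_j=\theta(u-\Phi a)+\sum_{j\in S}y_j,\qquad y_j=(\Phi\Pi A_j+\Lambda_j)g_j .
$$
Condition on $a,u,\Phi$ and the $\pi_j$, subject to (D.9). The matrices $\Pi A_j$ are independent of the $\pi_j$ given $a$. Therefore the $y_j$ are independent $N(0,\|g_j\|_2^2\Gamma_0)$ vectors, where $\Gamma_0=I+\Phi\Pi\Phi'/n'$ has norm at most $10$.

Moreover, $nk^2h^4\asymp k^2L^2/n\to0$, because $k=o(q_n)$. Compare the conditional laws of $Y$ given all variables except $S$ and $\epsilon$. Lemma 4 and (D.8) give
$$
1+E\chi^2\le\{1+o(1)\}E\exp(10nh^2|S\cap\tilde S|)=1+o(1).
$$
The mixture is thus within $o(1)$ of $Q_\theta$. In each case $Q$ does not depend on $t$, which completes the proof. ∎
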